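# Tight Bounds on Fuzzy $K$-Means Coresets in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the size of coresets for the fuzzy $K$-means problem in every fixed dimension $D$ and for every fixed fuzzifier $m>1$. For $K\ge3$ and $N\ge (K/\epsilon)^2$ points, it is
$$\Theta\left(\min\left\{\frac K\epsilon,\ K^{\max\{1,\,mD/(D+2)\}}\,\epsilon^{-D/(D+2)}\,\log(N)^{2/(D+2)}\right\}\right).$$
Thus coresets can be sublinear in $1/\epsilon$. The price is a fractional power of $\log(N)$ and, exactly when $m>1+2/D$, a superlinear dependence on $K$. The lower bound covers coresets with arbitrary points and, measured in bits, arbitrary sketches.

## 1 Introduction

A fuzzy clustering lets several clusters share a data point. The standard objective for this task is fuzzy $K$-means [Dun73, BEF84], in which a parameter $m>1$, the fuzzifier, controls the amount of sharing. To handle large inputs, one would like to replace the data by a coreset, a small weighted set on which every solution has nearly its original cost.

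Blömer, Brauer, and Bujna [BBB16] constructed the first coresets for this objective. For $N$ points in $\mathbb R^D$, their size is
$$O\big(\log(N)\log(\log(N))^2\,\epsilon^{-3}DK^{4m-1}\big).$$
Two features of this bound look like artifacts of the proof. The factor $\log(N)$ counts the rings in Chen's sampling scheme [Che09]. The exponent of $K$ grows with $m$ because the analysis passes through the hard $K$-means cost. We know of no published improvement of this bound and of no published lower bound. The coresets for soft Bregman clustering in [LBK16] concern a different objective.

Much more is known about hard clustering. The factor $\log(N)$ in the first $K$-means coresets [HM04] was soon removed [HK05, FL11]. In unrestricted dimension, the optimal size is now known to be $\tilde\Theta(\min\{K^{3/2}\epsilon^{-2},K\epsilon^{-4}\})$ [CLSS22, CLS+22, HLW24, HHLX26].

The results closest to ours concern medians in low dimension. Afshani and Schwiegelshohn [AS24] showed that for a single median the optimal size is $\tilde\Theta(\epsilon^{-D/(D+1)})$. Huang et al. [HHHW23] proved a lower bound of $\Omega(K/\epsilon)$ for $K$-median on the line with $K\ge 2$. Their instance has $1/\epsilon$ distance scales of equal cost, and hence exponentially many points.

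### 1.1 Our Result

We determine how far the bound of [BBB16] can be improved when $D$ and $m$ are fixed (Theorem 5). Size $O(K/\epsilon)$ always suffices. Below this size, both of the suspected artifacts turn out to be real. For the common choice $m=2$, the optimal size is the minimum of $K/\epsilon$ and the following quantity.

| $D=1$ | $D=2$ | $D=3$ |
|---|---|---|
| $K\epsilon^{-1/3}\log(N)^{2/3}$ | $K\epsilon^{-1/2}\log(N)^{1/2}$ | $K^{6/5}\epsilon^{-3/5}\log(N)^{2/5}$ |

Section 3.1 contains the lower bound. We borrow scales of equal cost from [HHHW23] and distant copies from [BBH+20], and add two effects specific to the fuzzy cost. First, a finite difference in the position of one mean detects a single missing point. Second, stacking many means at one location lowers the total cost, and with it the permitted error, without weakening this test.

Sections 3.2 and 3.3 contain the matching construction. It matches moments on the cells of an adaptive partition, as in classical cubature and approximation theory [Tch57, BS67]. The main difficulty is to bound the error by the fuzzy cost, which can be $K^{m-1}$ times smaller than the hard cost. We do so by treating the fuzzy cost as a potential.

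In Section 4 we characterize the possible trade-offs between the parameters and extend the lower bound to sketches and streams.

## 2 Preliminaries

Throughout, $D\ge 1$ and $m>1$ are fixed, and
$$p=\frac{2}{m-1}.$$
The symbols $\lesssim$, $\asymp$, $O$, $\Omega$, and $\Theta$ hide constants that depend only on $D$ and $m$. Logarithms are binary, $B(z,r)$ is a closed ball, and $d(x,M)=\min_{\mu\in M}\|x-\mu\|$. A *data set* is a finite set $X\subset\mathbb R^D$ with positive integer weights $w$.

**Definition 1 (Fuzzy $K$-means).** The cost of the means $M=\{\mu_1,\dots,\mu_k\}$ is
$$\phi(X,w,M)=\min_r\sum_{x\in X}w(x)\sum_{i=1}^k r(x,i)^m\|x-\mu_i\|^2,$$
where $r\ge0$ and $\sum_i r(x,i)=1$ for all $x$. We write $\phi^{opt}(X,w)$ for the infimum over $1\le|M|\le K$.

Optimal memberships are proportional to $\|x-\mu_i\|^{-p}$ [BEF84]. Substituting them gives
$$\phi(X,w,M)=\sum_{x\in X}w(x)f_M(x)^2,\qquad f_M(x)=\Big(\sum_{\mu\in M}\|x-\mu\|^{-p}\Big)^{-1/p},$$
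with $f_M=0$ on $M$. This is continuous in the means. A guarantee for all sets of at most $K$ means therefore extends to multisets, which we allow from now on.

We have $|M|^{-1/p}d(x,M)\le f_M(x)\le d(x,M)$, and adding means does not increase $f_M$. Moreover, $f_M$ is 1-Lipschitz. Indeed, for $x\notin M$, every $\mu\in M$ satisfies $\|y-\mu\|\le\|x-\mu\|(1+\|x-y\|/f_M(x))$, so $f_M(y)\le f_M(x)+\|x-y\|$.

### 2.1 Smoothness of the Cost

**Lemma 2.** *Fix an integer $t\ge1$, and let $e$ be a unit vector.*

*(a) For $x\notin M$ we have $|\partial_e^t (f_M^2)(x)|\lesssim f_M(x)^2\,d(x,M)^{-t}$.*

*(b) Fix $x$ and $M$, and let $E(\mu)=f_{M\cup\{\mu\}}(x)^2$. For $\mu\ne x$ we have $|\partial_e^tE(\mu)|\lesssim E(\mu)^{1+p/2}\|x-\mu\|^{-p-t}$.*

*Proof.* There is a constant $c>0$ such that, for $v\ne0$, the function
$$\zeta\mapsto\|v+\zeta e\|^{-p}=\|v\|^{-p}\big(1+2\zeta\langle v,e\rangle/\|v\|^2+\zeta^2/\|v\|^2\big)^{-p/2}$$
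extends holomorphically to $|\zeta|\le c\|v\|$ and stays within $\frac12\|v\|^{-p}$ of its value at $0$.

For (a), the sum $V(\zeta)=f_M(x+\zeta e)^{-p}$ thus satisfies $|V(\zeta)/V(0)-1|\le\frac12$ for $|\zeta|\le c\,d(x,M)$. On this disc, $V^{-2/p}$ is holomorphic and $O(f_M(x)^2)$. Cauchy's estimate gives the claim.

For (b), we may assume $x\notin M$, since otherwise $E\equiv 0$. Now only one summand of $V(\zeta)=E(\mu+\zeta e)^{-p/2}$ varies. For $|\zeta|\le c\|x-\mu\|$ we get
$$|V(\zeta)/V(0)-1|\le\tfrac12E(\mu)^{p/2}\|x-\mu\|^{-p}\le\tfrac12 .$$
Hence $|V(\zeta)^{-2/p}-E(\mu)|\lesssim E(\mu)^{1+p/2}\|x-\mu\|^{-p}$, and we apply Cauchy's estimate again. ∎

We only use values of $t$ that are determined by $D$.

### 2.2 Potentials

A *measure* is a finitely supported function $\alpha\ge0$ on $\mathbb R^D$. Its mass is $\|\alpha\|$. We identify $M$ with its counting measure. For a function $b:\mathbb R^D\to(0,\infty)$, let
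$$\delta_b(x,y)=\|x-y\|+b(x)+b(y),\qquad G_b=\delta_b^{-p},\qquad U_b\alpha(x)=\sum_y\alpha(y)G_b(x,y).$$
The next lemma is a domination principle. Its ingredients are standard in the theory of quasi-metric kernels, see [FNV14] and [QV17, Sections 3 and 4]. We include a proof.

**Lemma 3 (domination).** *If $U_b\alpha\le U_b\beta$ on the support of $\alpha$, then $U_b\alpha\le4^pU_b\beta$ everywhere, and $\|\alpha\|\le4^p\|\beta\|$.*

*Proof.* We drop the index $b$ and assume $\alpha\ne0$. Since $\delta$ satisfies the triangle inequality,
$$\delta(x',y)\,\delta(x,z)\le4\max\{\delta(x,x')\,\delta(y,z),\ \delta(x,y)\,\delta(x',z)\}.\tag{1}$$
Indeed, by symmetry we may assume that $\delta(x,x')$ is the smallest of the four distances on the right. Then $\delta(x',y)\le2\delta(x,y)$ and $\delta(x,z)\le2\delta(x',z)$.

Fix $z$. Among the measures $\pi$ supported in $\operatorname{supp}\alpha$, minimize
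$$\tfrac12\sum_{x,y}\pi(x)\pi(y)G(x,y)-\sum_x\pi(x)G(x,z).$$
A minimizer exists because $G>0$. By first-order optimality, $U\pi\ge G(\cdot,z)$ on $\operatorname{supp}\alpha$, with equality on $\operatorname{supp}\pi$.

Given any $x$, let $x'\in\operatorname{supp}\pi$ minimize $\delta(x,x')/\delta(x',z)$. For $y\in\operatorname{supp}\pi$, the maximum in (1) is then its second entry. This gives $G(x,y)\le4^pG(x',y)G(x,z)/G(x',z)$. Summing against $\pi$ yields $U\pi(x)\le4^pG(x,z)$. Therefore
$$U\alpha(z)\le\sum\alpha\, U\pi=\sum\pi\, U\alpha\le\sum\pi\, U\beta=\sum\beta\, U\pi\le4^pU\beta(z).$$
Dividing by $G(z,0)$ and letting $\|z\|\to\infty$ gives the bound on the mass. ∎

## 3 The Size of Coresets for Fuzzy $K$-Means

**Definition 4 (Coreset).** A finite set $S\subset\mathbb R^D$ with positive real weights $w_S$ is an *$\epsilon$-coreset* of $(X,w)$ if
$$|\phi(S,w_S,M)-\phi(X,w,M)|\le\epsilon\,\phi(X,w,M)\qquad\text{whenever }1\le|M|\le K.$$

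The definition in [BBB16] asks for integer weights. Our lower bound includes that case, while our construction uses real weights. Let
$$\Lambda=K^{\max\{0,\,D/p-1\}}\log(N),\qquad s^*=K\,\epsilon^{-D/(D+2)}\min\{1/\epsilon,\ \Lambda\}^{2/(D+2)}.$$
Since $D/p=D(m-1)/2$, this is the quantity in the abstract.

**Theorem 5.** *Let $K\ge3$, $\epsilon\in(0,1)$, and $N\ge(K/\epsilon)^2$.*

*(a) There is an unweighted set of at most $N$ points in $\mathbb R^D$ all of whose $\epsilon$-coresets have size $\Omega(s^*)$.*

*(b) Every data set $(X,w)$ in $\mathbb R^D$ of total weight at most $N$ has an $\epsilon$-coreset $S\subseteq X$ of size $O(s^*)$.*

### 3.1 Data Sets Without Small Coresets

**The instance.** Let $J,\kappa,L,u$ be positive integers such that
$$3J\kappa\le K,\qquad u^p\ge\kappa,\qquad \kappa=1\ \text{ if }p\ge D.$$
Put $k=J\kappa$, $n=JLu^D$, and $W=4^{L-1}$. Choose a set $A$ of $J$ points, the *hubs*, and let
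$$Y=\{1+i/(2u):0\le i<u\}^D,\qquad Z=\{o+2^jy:\ o\in A,\ 0\le j<L,\ y\in Y\}.$$
The point $z=o+2^jy$ has *level* $j$. We set
$$\ell(z)=2^j,\qquad w(z)=W/\ell(z)^2,\qquad a(z)=\ell(z)/(8u).$$
Write $g=f_A$. We place the hubs so far apart that two conditions hold for every $z\in Z$:

- $\ell(z)/2\le g(z)\le2\sqrt D\,\ell(z)$;
- the points $z'$ of all other hubs satisfy $\frac kn\sum_{z'}\|z-z'\|^{-p}\le a(z)^{-p}$.

Finally, let $t=D+3$. For $x\in\mathbb R^D$ and $z\in Z$, put
$$\psi(x,z)=\frac{\min\{g(x),\|x-z\|\}^{p+2}\,a(z)^t}{\|x-z\|^{p+t}}\quad\text{if }\|x-z\|>a(z),$$
and $\psi(x,z)=0$ otherwise. This will bound the effect on $x$ of a test performed at $z$.

**Lemma 6.** *For all $z\in Z$ and $x\in\mathbb R^D$:*

*(a) $\|z-z'\|>2\max\{a(z),a(z')\}$ for all $z'\in Z\setminus\{z\}$,*

*(b) $\frac kn\sum_{z'\in Z\setminus\{z\}}\|z-z'\|^{-p}\lesssim a(z)^{-p}$,*

*(c) $\sum_{z'\in Z}\psi(x,z')\lesssim g(x)^2/u^2$.*

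*Proof.* Within one hub, points of the same level have distance at least $4a(z)$. Points of different levels have distance more than $\max\{\ell(z),\ell(z')\}/4$. As the hubs are far apart, this proves (a).

For (b), it remains to consider the $Lu^D$ points of the hub of $z$. Note that $k/n=\kappa/(Lu^D)$. If $\kappa=1$, the claim follows from (a). Otherwise $p<D$. The other levels contribute $O(Lu^D\ell(z)^{-p})$ to the sum, and the level of $z$ contributes
$$O\Big((u/\ell(z))^p\sum_{i=1}^ui^{D-1-p}\Big)=O\big(u^D\ell(z)^{-p}\big).$$
After multiplication by $k/n$ we obtain $O(\kappa\,\ell(z)^{-p})$. This suffices because $\kappa\le u^p$.

For (c), the points of level $j$ are $a_j$-separated, where $a_j=2^j/(8u)$. By a volume argument, for $r\ge a_j$ and $q\in\{D+1,D+3\}$,
$$\sum_{z'\text{ of level }j,\ \|x-z'\|\ge r}(a_j/\|x-z'\|)^q\lesssim(a_j/r)^{q-D}.$$
If $2^j\le4g(x)$, we use $\psi(x,z')\le a_j^2(a_j/\|x-z'\|)^{D+1}$, so level $j$ contributes $O(4^j/u^2)$. If $2^j>4g(x)$, then $\|x-z'\|\ge g(z')-g(x)\ge2^j/4$, so level $j$ contributes $O(g(x)^{p+2}2^{-jp}u^{-3})$. Both geometric series sum to $O(g(x)^2/u^2)$. ∎

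**Detecting missing points.** We say that $S$ *misses* $z\in Z$ if $S\cap B(z,a(z))=\emptyset$.

**Lemma 7.** *There is a constant $c_0\in(0,1]$ with the following property. Let $\epsilon'\in(0,1)$, $n\ge20k$, and $\epsilon'Lu^{D+2}\le c_0\kappa^m$. For every $X\subseteq Z$, every $\epsilon'$-coreset of $(X,w)$ misses fewer than $n/10$ points of $X$.*

*Proof.* Suppose that an $\epsilon'$-coreset $(S,w_S)$ misses at least $n/10$ points of $X$. Let $\omega=w|_X-w_S$, with both weight functions extended by zero. The signed error of a solution is $\mathcal E(M)=\sum_x\omega(x)f_M(x)^2$.

*Step 1: choosing the points to test.* The coreset property for the solution $A$ gives
$$\sum_x|\omega(x)|\,g(x)^2\le3\phi(X,w,A)\lesssim nW.$$
By Lemma 6(c) and Markov's inequality, all but at most $n/20$ points $z\in Z$ satisfy
$$\sum_x|\omega(x)|\,\psi(x,z)\lesssim W/u^2.\tag{2}$$
So at least $n/20\ge k$ missed points of $X$ satisfy (2). Choose $k$ of them uniformly at random, without replacement. Given that $z$ is chosen, any other point is chosen with probability at most $20k/n$. By Lemma 6(b) and Markov's inequality, with conditional probability at least $\frac12$, the sum of $\|z-z'\|^{-p}$ over the other chosen points is $O(a(z)^{-p})$.

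Fix an outcome in which this holds for at least half of the chosen points, and discard the rest. We obtain a set $Z_0$ of missed points with $k/2\le|Z_0|\le k$, each of which satisfies (2) and
$$\sum_{z'\in Z_0\setminus\{z\}}\|z-z'\|^{-p}\lesssim a(z)^{-p}.\tag{3}$$

*Step 2: the solutions.* Fix a unit vector $e$ and a constant $\eta\in(0,1)$ with $(1+\eta^p)^{-2/p}\ge1-2^{-t-1}$. Let $h_z=\xi a(z)$, where the constant $\xi\le1/(2t)$ is chosen below. Until then, hidden constants do not depend on $\xi$. We consider the solutions consisting of

- $\kappa$ copies of every hub,
- a *fixed* mean at $z+\eta h_ze$ for every $z\in Z_0$,
- a *movable* mean at $z+i_zh_ze$ for every $z\in Z_0$, where $i_z\in\{0,\dots,t\}$.

Each such solution $M$ has at most $3k\le K$ means and satisfies $f_M\le\kappa^{-1/p}g$. Hence
$$|\mathcal E(M)|\le\epsilon'\phi(X,w,M)\lesssim\epsilon'\kappa^{1-m}nW.\tag{4}$$

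*Step 3: one test.* Fix $z\in Z_0$ and arbitrary positions of the other movable means. Let $M_0$ consist of all means except the movable mean of $z$. Define
$$\Delta(x)=\sum_{i=0}^t(-1)^{i+1}\binom ti f_{M_0\cup\{z+ih_ze\}}(x)^2.$$

Let $f_0=f_{M_0}(z)$. The fixed mean of $z$ gives $f_0\le\eta h_z$. The hubs contribute $\kappa g(z)^{-p}\le a(z)^{-p}$ to $f_0^{-p}$. The two means of any other $z'\in Z_0$ are at distance at least $\|z-z'\|/2$ from $z$. By (3), these means contribute $O(a(z)^{-p})$ in total. Thus $f_0\gtrsim h_z$.

At $x=z$, the term $i=0$ of $\Delta$ vanishes. For $i\ge1$,
$$f_{M_0\cup\{z+ih_ze\}}(z)^2=f_0^2\big(1+(f_0/(ih_z))^p\big)^{-2/p}\in[1-2^{-t-1},1]\cdot f_0^2.$$
The coefficients with $i\ge1$ sum to $1$, and their absolute values sum to less than $2^t$. So $\Delta(z)\ge f_0^2/2$, and
$$w(z)\Delta(z)\gtrsim\xi^2W/u^2.$$

Now let $\|x-z\|>a(z)$. Every point of the segment from $z$ to $z+th_ze$ has distance between $\frac12\|x-z\|$ and $\frac32\|x-z\|$ from $x$. A $t$-th difference with step $h_z$ is bounded by $h_z^t$ times the largest absolute value of the $t$-th derivative. Lemma 2(b) therefore gives
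$$|\Delta(x)|\lesssim\xi^t\psi(x,z).$$
Inside $B(z,a(z))$, the function $\omega$ is non-zero only at $z$, where it equals $w(z)$. By (2), all other points contribute $O(\xi^tW/u^2)$ to $\sum_x\omega(x)\Delta(x)$. As $t>2$, we can fix $\xi$ so that
$$\sum_x\omega(x)\Delta(x)\gtrsim W/u^2.\tag{5}$$

*Step 4: adding up the tests.* Draw the indices $i_z$ independently from the binomial distribution with parameters $(t,\frac12)$, conditioned to be even. Then switch the indices, one at a time, to the same distribution conditioned to be odd.

Switching $i_z$ changes the expectation of $\mathcal E(M)$ by $2^{1-t}$ times the expectation of the left side of (5). Since (5) holds for all positions of the other means, the total increase is $\Omega(kW/u^2)$. By (4), we get $k/u^2\lesssim\epsilon'\kappa^{1-m}n$, that is, $\kappa^m\lesssim\epsilon'Lu^{D+2}$. This is a contradiction if $c_0$ is small enough. ∎

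**Choosing the parameters.**

*Proof of Theorem 5(a).* Every coreset of $K+1$ distinct points has more than $K$ points, because otherwise some solution has cost zero on the coreset alone. This settles all cases in which $s^*\lesssim K$.

Let $\Gamma=2^{-D-4}c_0/\epsilon$. If $\Gamma<1$, then $s^*\le K/\epsilon\lesssim K$. So assume $\Gamma\ge1$, which implies $\epsilon\le1/32$. Put
$$L=\min\{\lceil\tfrac14\log N\rceil,\lfloor\Gamma\rfloor\}.$$
If $p\ge D$, let $\kappa=1$. Otherwise, let $\kappa$ be the largest integer with $\kappa\le K/3$ and $L\kappa^{D/p-1}\le\Gamma$. In both cases, $\Lambda'=L\kappa^{D/p-1}$ satisfies $\Lambda'\le\Gamma$ and $\Lambda'\asymp\min\{\Gamma,\Lambda\}$. Let
$$J=\lfloor K/(3\kappa)\rfloor,\qquad v=(\Gamma/\Lambda')^{1/(D+2)}\ge1,\qquad u=\lceil\kappa^{1/p}v\rceil.$$
Then $k\asymp K$ and $n\asymp k\Lambda'v^D\asymp s^*$. In particular, we may assume $n\ge20K$. Using $u\le2\kappa^{1/p}v$ and $m=1+2/p$, we find
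$$4\epsilon Lu^{D+2}\le c_0\kappa^m,\qquad n\le2^Dk\Gamma\le K/\epsilon\le\sqrt N.$$
Since $W\le\sqrt N$, the total weight of $Z$ is at most $N$. Lemma 7 applies with $\epsilon'=4\epsilon$. The balls $B(z,a(z))$ are disjoint, so every $4\epsilon$-coreset of $(Z,w)$ has at least $9n/10$ points.

Finally, replace each $z$ by $w(z)$ distinct unweighted points within distance $\zeta$ of $z$. As $f_M$ is 1-Lipschitz, this changes the square root of every cost by at most $\zeta\sqrt N$. We have $\phi^{opt}(Z,w)>0$ because $n>K$. For small $\zeta$, every $\epsilon$-coreset of the new set is therefore a $4\epsilon$-coreset of $(Z,w)$. ∎

### 3.2 From Potentials to Radii

We turn to Theorem 5(b). We may assume $|X|>K$, so that $K<N$ and $\phi^{opt}(X,w)>0$. Scale $X$ such that
$$\phi^{opt}(X,w)=K.$$

Each point $x$ receives a radius $\rho(x)$, which plays the role of $f_M(x)$ in a good solution. The radii are grown as in facility location algorithms [JV01, MP03]. Let
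$$H(x,r)=\sum_{y\in X}w(y)\min\{\rho(y),r\}^2\min\{1,r/\|x-y\|\}^p,$$
where the last factor is $1$ for $y=x$. We define $\rho(x)$ as the least $r\in2^{\mathbb Z}$ with $H(x,r)\ge1$.

This is a valid recursion over increasing $r$. No point qualifies while $r<N^{-1/2}$, and $\min\{\rho(y),r\}$ is known once all smaller radii have been assigned. Outside $X$, we let $\rho$ be equal to $\min_{x\in X}\rho(x)$. Let $\sigma$ be the measure $\sigma(x)=w(x)\rho(x)^2$ on $X$.

**Lemma 8.** *For $x\in X$ and $y\in\mathbb R^D$:*

*(a) $N^{-1/2}\le\rho(x)\le1$ and $1\le H(x,\rho(x))<2^{p+2}$,*

*(b) $G_\rho(x,y)\asymp\max\{\rho(x),\|x-y\|\}^{-p}$,*

*(c) $U_\rho\sigma(x)\asymp\rho(x)^{-p}$.*

*Proof.* For $r\le\rho(x)$ we have $r^2\le H(x,r)\le Nr^2$. Also, $H(x,r)\le2^{p+2}H(x,r/2)$. This gives (a).

If $y\in X$ and $r\ge\rho(x)+\|x-y\|$, then $H(y,r)\ge H(x,\rho(x))$, term by term. Hence $\rho(y)\le2(\rho(x)+\|x-y\|)$. The same is trivially true for $y\notin X$, and (b) follows.

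By (b), $U_\rho\sigma(x)\gtrsim\rho(x)^{-p}H(x,\rho(x))\ge\rho(x)^{-p}$. Conversely, by (a) and (b), the points with $\rho(y)\le\rho(x)$ contribute $O(\rho(x)^{-p})$ to $U_\rho\sigma(x)$.

Consider the points of some radius $r>\rho(x)$, and let $x'$ be the one closest to $x$. Each such point $y$ has $\|x'-y\|\le2\|x-y\|$, and so $G_\rho(x,y)\le2^p\max\{r,\|x'-y\|\}^{-p}$. Together they contribute at most $2^pr^{-p}H(x',r)\lesssim r^{-p}$. Summing over $r$ proves (c). ∎

For a solution $M$ with $|M|\le K$, let
$$\lambda(x)=f_M(x)/\rho(x),\qquad X_T=\{x\in X:\lambda(x)\ge T\}.$$
Observe that $\sum_x\sigma(x)\lambda(x)^2=\phi(X,w,M)$.

**Lemma 9.** *For $T\ge1$, the restriction $\sigma'$ of $\sigma$ to $X\setminus X_T$ satisfies $\|\sigma'\|\lesssim T^pK$, and $U_\rho\sigma'\lesssim T^pf_M^{-p}$ everywhere. Moreover, $\|\sigma\|\lesssim K$.*

*Proof.* For $y\in X\setminus X_T$, Lemma 8 gives
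$$U_\rho M(y)\gtrsim\min\{\rho(y)^{-p},f_M(y)^{-p}\}\ge T^{-p}\rho(y)^{-p}\gtrsim T^{-p}U_\rho\sigma'(y).$$
The first two claims follow from Lemma 3 and $U_\rho M\le f_M^{-p}$. For the last claim, take $T=1$ and a solution of cost at most $2K$. Then $\sigma(X_1)\le2K$. ∎

The next lemma lets us charge errors to the fuzzy cost itself. It applies whenever the errors are no more concentrated than the means.

**Lemma 10 (charging).** *Let $\nu$ be a measure on $X$ with $\nu(B(z,r))\le1+|M\cap B(z,6r)|$ for all $z$ and $r>0$. Then*
$$\sum_x\nu(x)\big(1+\lambda(x)^2\big)\lesssim\phi(X,w,M).$$

*Proof.* Let $C\ge1$ be a large constant, $T\ge1$, and $x\in X_{CT}$. By Lemma 9, the points outside $X_T$ contribute $O(C^{-p}\rho(x)^{-p})$ to $U_\rho\sigma(x)$. By Lemma 8(c), we can fix $C$ so that this is at most half of $U_\rho\sigma(x)$. Hence
$$\sum_{y\in X_T}\sigma(y)\min\{1,\rho(x)/\|x-y\|\}^p\gtrsim1.$$
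This remains true if we replace $\rho(x)$ by the larger number $f=f_M(x)$.

Let $b=\max\{f_M,\rho\}$, which equals $f_M$ on $X_T$. For $y\in X_T$ we have $\delta_b(x,y)\le2(f+\|x-y\|)$. It follows that $U_b(\sigma|_{X_T})(x)\gtrsim f^{-p}$. On the other hand, the assumption on $\nu$ gives
$$U_b\nu(x)\lesssim\sum_{i\ge0}(2^if)^{-p}\,\nu(B(x,2^if))\lesssim f^{-p}+\sum_{\mu\in M}\|x-\mu\|^{-p}=2f^{-p}.$$
Both bounds hold on all of $X_{CT}$. Lemma 3, applied to $\nu|_{X_{CT}}$ and a constant multiple of $\sigma|_{X_T}$, yields $\nu(X_{CT})\lesssim\sigma(X_T)$. Therefore
$$\sum_x\nu(x)\big(1+\lambda(x)^2\big)\lesssim\|\nu\|+\int_1^\infty2T\,\sigma(X_T)\,dT\le1+K+\phi(X,w,M).$$
We conclude using $\phi(X,w,M)\ge K$. ∎

### 3.3 Coresets of Matching Size

We use half-open dyadic cubes. After a translation, $X$ lies in one such cube of side at least $1$, the *root*. For $P\subseteq X$, let
$$c(P,h)=\sum_{x\in P}w(x)\min\{\rho(x),h\}^2.$$

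> **Algorithm 1: Moment Matching**
>
> **Input:** $(X,w)$, the radii $\rho$, and $\tau\in(0,1)$.
>
> 1. Visit the dyadic subcubes of the root in order of increasing side, starting at a side $h_0$ with $Nh_0^2<\tau$.
> 2. At a cube $Q$ of side $h$, let $P$ be the set of points in $X\cap Q$ that are not yet in a part. If $c(P,h)\ge\tau$, or if $Q$ is the root and $P\ne\emptyset$, make $P$ a *part*, with $Q_P=Q$ and $h_P=h$.
> 3. Replace each part $P$ by a weighted subset of $O(1)$ points. Preserve the weighted sums of $\min\{\rho(\cdot),h_P\}^2$ and of all polynomials of degree less than $2D+6$.
> 4. Return the union $(S,w_S)$ of these subsets.

Step 3 imposes $O(1)$ linear constraints. By Carathéodory's theorem for cones, it can be carried out with positive weights.

**Lemma 11.** *Every part satisfies $c(P,h_P)\le2^{D+2}\tau$. For every ball $B(z,r)$,*
$$\sum_{P:\,P\cap B(z,r)\ne\emptyset}\min\{1,h_P/r\}^{D+1}\lesssim1.\tag{6}$$

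*Proof.* After a cube of side $h$ has been visited, its remaining points have $c(\cdot,h)<\tau$. A cube has $2^D$ children, and doubling $h$ multiplies $c$ by at most $4$. This gives the first claim.

Let $h\in[r,2r)$ be a power of two. The ball meets $O(1)$ cubes of side $h$. Each of them meets at most one part with $h_P\ge h$, because the first such part takes all of its remaining points. For $h'<h$, the ball meets $O((r/h')^D)$ parts with $h_P=h'$. These contribute $O(h'/r)$ to (6), and we sum over $h'$. ∎

**Approximating the cost by polynomials.** Fix $M$ and write $F=f_M^2$. For a part $P$, let $\gamma_P$ be the infimum of all $\gamma\ge 0$ for which some polynomial $q$ of degree less than $2D+6$ satisfies
$$|F(x)-q(x)|\le\gamma\min\{F(x),h_P^2\}\qquad\text{for all }x\in P.$$

**Lemma 12.** *For every ball $B(z,r)$,*
$$\sum_{P:\,P\cap B(z,r)\ne\emptyset}\gamma_P\lesssim1+|M\cap B(z,6r)|.$$

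*Proof.* For each part in the sum, choose $x_P\in P\cap B(z,r)$ and a mean $\mu_P$ closest to $x_P$. Let $s_P$ be the least power of two with $s_P\ge d(x_P,M)+\sqrt D\,h_P$, and let $\theta_P=h_P/s_P\le1$. Then $P\subseteq B(\mu_P,s_P)$, so $F\le s_P^2$ on $P$.

Define $\beta_P$ like $\gamma_P$, but with the requirement $|F-q|\le\beta F$ on $P$. Then $\gamma_P\le\beta_P\theta_P^{-2}$, and the choice $q=0$ shows $\beta_P\le1$.

*Step 1: Taylor expansion.* We claim that $\beta_P\lesssim\theta_P^{2D+6}$. If $d(x_P,M)\le2\sqrt D\,h_P$, then $\theta_P\gtrsim1$ and the claim is trivial. Otherwise, the distance to each mean varies by at most a factor of $3$ on $Q_P$. So $F\asymp F(x_P)$ and $d(\cdot,M)\asymp s_P$ on $Q_P$. The claim then follows from Taylor's theorem at $x_P$ and Lemma 2(a). Consequently,
$$\gamma_P\lesssim\theta_P^{D+1}\beta_P^{1/2}\le\theta_P^{D+1}.\tag{7}$$
By (6) and (7), the parts with $s_P>r$ contribute $O(1)$. From now on let $s_P\le r$, so that $\mu_P\in B(z,2r)$.

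*Step 2: grouping the means.* Let $M'=M\cap B(z,6r)$. For a power of two $s$, an *$s$-group* is a connected component of the graph on $M'$ that joins means at distance at most $4s$. The groups for all $s$ form a laminar family, so there are at most $2|M'|$ distinct groups.

Fix a minimum spanning tree of $M'$. An $s$-group $C$ spans a subtree whose edges have length at most $4s$. Let $\ell_C$ be the total length of this subtree, and let
$$R_C=\min\{4r,\ \operatorname{dist}(C,M'\setminus C)\}.$$
Assign $P$ to the $s_P$-group $C$ that contains $\mu_P$. Then $4s_P\le R_C$, and every mean in $M\setminus C$ has distance at least $R_C$ from $\mu_P$.

*Step 3: parts with $s_P\le\ell_C$.* An $s$-group with $s\le\ell_C$ can be covered by $O(\ell_C/s)$ balls of radius $s$. The parts with $s_P=s$ that are assigned to it lie in the doubled balls. By (6) and (7), they contribute $O(\ell_C/s)$. Summing over all $s$ and all $s$-groups gives at most a constant times
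$$\sum_{\text{tree edges }e}\ \sum_{s\ge|e|/4}\frac{|e|}{s}\lesssim|M'|.$$

*Step 4: parts with $s_P>\ell_C$.* Fix a group $C$ to which such parts are assigned. It suffices to show that they contribute $O(1)$. Let $o=\mu_P$ for one of them, and put
$$V=\sum_{\mu\in M\setminus C}\|o-\mu\|^{-p},\qquad r_*=(|C|/V)^{1/p}\in(0,\infty].$$
Let $x$ lie in any of these parts $P$, and let $y=\|x-o\|$. Then $y\le2s_P\le R_C/2$. If $y>0$ and $y\ge2\ell_C$, we treat the means inside and outside $C$ separately and obtain
$$F(x)=\big(|C|y^{-p}+V\big)^{-2/p}\exp\big(O(\ell_C/y+s_P/R_C)\big).$$
If $s_P\le r_*$, we use the quadratic polynomial $q(x)=|C|^{-2/p}\|x-o\|^2$. Otherwise, we use the constant $q=V^{-2/p}$. With $y_P=\min_{x\in P}\|x-o\|$, this gives
$$\beta_P\lesssim\frac{s_P}{R_C}+\min\Big\{1,\frac{\ell_C}{y_P}\Big\}+\begin{cases}(s_P/r_*)^p&\text{if }s_P\le r_*,\\ \min\{1,r_*/y_P\}^p&\text{if }s_P>r_*.\end{cases}\tag{8}$$
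The middle term is omitted if $\ell_C=0$. Bound (8) also holds in the cases not covered by the expansion. If $y_P<2\ell_C$, or if $y_P<r_*<s_P$, it follows from $\beta_P\le1$. If $\ell_C=0$ and $s_P\le r_*$, then $F(o)=q(o)=0$.

Insert (8) into (7). It remains to bound sums of two forms, for constants $\alpha>0$:
$$\sum_{P:\,s_P\le b}\theta_P^{D+1}(s_P/b)^\alpha\quad(b\in\{R_C,r_*\}),\qquad \sum_{P:\,s_P>b}\theta_P^{D+1}\min\{1,b/y_P\}^\alpha\quad(b\in\{\ell_C,r_*\}).$$
Only values $0<b<\infty$ matter.

In the first sum, the parts with $s_P=s$ lie in $B(o,2s)$. By (6), they contribute $O((s/b)^\alpha)$.

In the second sum, consider for $i\ge0$ the parts with $2^ib\le\max\{b,y_P\}<2^{i+1}b$. They meet $B(o,2^{i+1}b)$ and have $s_P\ge2^{i-1}b$. Thus $\theta_P\le4\min\{1,h_P/(2^{i+1}b)\}$, and by (6) they contribute $O(2^{-i\alpha})$.

Both series are geometric and sum to $O(1)$. ∎

**The coreset property.**

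**Lemma 13.** *For all $M$ with $1\le|M|\le K$, the output of Algorithm 1 satisfies*
$$|\phi(S,w_S,M)-\phi(X,w,M)|\lesssim\tau\,\phi(X,w,M).$$

*Proof.* Let $x_P^*$ maximize $\lambda$ on $P$. For $x\in P$,
$$\min\{F(x),h_P^2\}\le\big(1+\lambda(x_P^*)^2\big)\min\{\rho(x),h_P\}^2.$$
Step 3 of the algorithm preserves the sums of the approximating polynomials and of $\min\{\rho,h_P\}^2$. So the error on $P$ is at most
$$\gamma_P\sum_{x\in P}\big(w(x)+w_S(x)\big)\min\{F(x),h_P^2\}\le2\,c(P,h_P)\,\gamma_P\big(1+\lambda(x_P^*)^2\big).$$
By Lemma 11, $c(P,h_P)\lesssim\tau$. By Lemma 12, a constant multiple of the measure with mass $\gamma_P$ at each $x_P^*$ satisfies the assumption of Lemma 10. Summing over the parts proves the claim. ∎

**Size.** For a power of two $r\le1$, let $n_r$ be the number of dyadic cubes of side $r$ that contain a point $x\in X$ with $\rho(x)\le r$. The threshold $m=1+2/D$, that is, $p=D$, enters through the following count.

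**Lemma 14.** $\sum_{r\le1}n_r\lesssim K\Lambda$.

*Proof.* We have $n_r=0$ for $r<N^{-1/2}$. Let $Q$ be counted by $n_r$ because of the point $x$. From $H(x,\rho(x))\ge1$ and $\rho(x)\le r$, we obtain for all $v\in Q$
$$\sum_y\sigma(y)\max\{r,\|v-y\|\}^{-p}\ge c_1r^{-p},\qquad c_1=(1+\sqrt D)^{-p}.\tag{9}$$

If $p>D$, the integral of the left side over $\mathbb R^D$ is $O(Kr^{D-p})$ by Lemma 9. Hence $n_r\lesssim K$ for each of the $O(\log N)$ relevant values of $r$.

Now let $p\le D$ and $R=(2\|\sigma\|/c_1)^{1/p}\lesssim K^{1/p}$. The terms with $\|v-y\|>R$ contribute at most $c_1/2$ to (9). Let $\chi(v)=\max\{N^{-1/2},\|v\|\}^{-p}$ on $B(0,R)$ and $\chi=0$ elsewhere. Since $r\le 1$, the function $\Psi(v)=\sum_y\sigma(y)\chi(v-y)$ is at least $c_1r^{-p}/2$ on $Q$.

For fixed $v$, the sum of $r^{-D}$ over all counted cubes containing $v$ is at most twice its largest term, and hence $O(\Psi(v)^{D/p})$. We integrate over $v$ and use Minkowski's inequality:
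$$\sum_rn_r\lesssim\int\Psi^{D/p}\le\|\sigma\|^{D/p}\int\chi^{D/p}\lesssim K^{D/p}\log N.$$
The last step uses $K<N$. ∎

*Proof of Theorem 5(b).* Run Algorithm 1 with $\tau$ a small constant multiple of $\epsilon$. By Lemma 13, the output is an $\epsilon$-coreset. It remains to count the parts, ignoring the one created at the root.

Each part has $\sigma(P)\ge c(P,h_P)\ge\tau$, so there are $O(K/\tau)$ parts. This suffices if $\tau\Lambda>1$. Otherwise, let $\eta\le1$ be a power of two with $\eta\asymp(\tau\Lambda)^{1/(D+2)}$. Every part falls into one of four classes.

1. $h_P\le\eta\rho(x)$ for all $x\in P$. Then $\tau\le\eta^2\sigma(P)$, so there are $O(\eta^2K/\tau)$ such parts.
2. $h_P\le\eta$, and $\rho(x)<h_P/\eta$ for some $x\in P$. The ancestor of $Q_P$ of side $r=h_P/\eta$ is counted by $n_r$. So there are at most $\eta^{-D}\sum_rn_r$ such parts.
3. $\eta<h_P\le1$. Since $\rho\le1$, the number $n_1$ counts all unit cubes that meet $X$. So there are $O(\eta^{-D}n_1)$ such parts.
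4. $h_P>1$. For $h\ge1$, the value $c(P,h)$ does not depend on $h$. As $P$ was not created at a child of $Q_P$, at least two children meet $X$. A tree with $n_1$ leaves has fewer than $n_1$ such branching nodes.

By Lemma 14, the number of parts is
$$O\big(\eta^2K/\tau+\eta^{-D}K\Lambda\big)=O\big(K\tau^{-D/(D+2)}\Lambda^{2/(D+2)}\big)=O(s^*).$$
Each part contributes $O(1)$ points to $S$. ∎

## 4 Applications

### 4.1 Trading Off the Parameters

Theorem 5 tells us exactly which exponents can replace those of [BBB16] in fixed dimension.

**Corollary 15.** *Let $a,b,c\ge0$ with $b\le1$. Coresets of size $O(K^a\epsilon^{-b}\log(N)^c)$ exist throughout the range of Theorem 5 if and only if*
$$b\ge\frac D{D+2},\qquad c\ge1-b,\qquad a\ge1+(1-b)\max\Big\{0,\frac{D(m-1)}2-1\Big\}.$$

*Proof.* We have $s^*=(K/\epsilon)\min\{1,\epsilon\Lambda\}^{2/(D+2)}$. If $0\le1-b\le2/(D+2)$, this is at most $K\epsilon^{-b}\Lambda^{1-b}$. So the conditions are sufficient.

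The first condition is necessary, as we see from $K=3$, $N=\lceil9/\epsilon^2\rceil$, and $\epsilon\to0$. For the other two, set $\epsilon=1/\Lambda$, so that $s^*=K\epsilon^{-b}\Lambda^{1-b}$. Taking $K=3$ and $N\to\infty$ gives the second condition. Taking $N$ to be a large fixed power of $K$ and $K\to\infty$ gives the third. ∎

### 4.2 Sketches and Streams

An *$\epsilon$-sketch* is a bit string from which a decoder obtains the costs of all solutions within a factor of $1\pm\epsilon$. Encoder and decoder may share randomness. For each data set, they must succeed for all solutions simultaneously with probability at least $2/3$.

**Theorem 16.** *In the range of Theorem 5, $\epsilon$-sketches for data sets of total weight at most $N$ need $\Omega(s^*)$ bits in the worst case.*

*Proof.* The solutions of cost zero distinguish all non-empty subsets of a set of $K$ points. This gives a bound of $\Omega(K)$. So we may again assume $\Gamma\ge1$ and $n\ge20K$, and use the set $Z$ from the proof of Theorem 5(a).

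Fix the randomness so that the sketch succeeds on at least $\frac23\cdot2^n$ subsets of $Z$. Two such subsets with the same sketch are $4\epsilon$-coresets of each other. Each of them misses every point that belongs only to the other. By Lemma 7, their symmetric difference has fewer than $n/5$ points. So one string serves at most $\sum_{i\le n/5}\binom ni\le2^{3n/4}$ subsets, and at least $\frac23\cdot2^{n/4}$ strings are needed. ∎

The same bound holds for the memory of an insertion-only streaming algorithm with this guarantee, because its final state is a sketch.

Section 4.2 of [BBB16] states that a coreset of a stream can be maintained with $O(DK^{4m-1}\operatorname{polylog}(N/\epsilon))$ memory. This cannot hold uniformly in $\epsilon$. For $D=1$, $K=3$, and $N=\lceil9/\epsilon^2\rceil$, the coreset alone needs $\Omega(\epsilon^{-1/3})$ points. A factor polynomial in $1/\epsilon$ therefore has to be added to that statement.

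## 5 Discussion and Outlook

In fixed dimension, fuzzy $K$-means has coresets of size $O(K/\epsilon)$, and this is optimal among bounds that are independent of $N$. For polynomially many points, the exponent of $1/\epsilon$ drops to $D/(D+2)$. At that exponent, the factors $\log(N)^{2/(D+2)}$ and $K^{\max\{1,mD/(D+2)\}}$ are necessary and sufficient.

Several questions remain. Our lower bound needs three means: a hub, a fixed mean, and a movable mean. The proof of the upper bound also works for $K=2$, but we do not know whether it is tight there. Our constants grow at least exponentially with $D$, so the bound of [BBB16] remains the better one in high dimension. Finally, Theorem 5(b) is a statement about size: the construction is scaled by the optimal cost and uses real weights. Can the same size be reached in near-linear time, with integer weights, or in a stream?
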